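# A SHORT CONVERGENCE PROOF FOR POPOV'S EXTRAGRADIENT METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Wairojjana, ur Rehman, Pakkaranang, Hussain and Khanpanuk for Popov's extragradient method, with a necessary correction concerning the stepsizes. The setting is a solvable pseudomonotone equilibrium problem in a Hilbert space, with Lipschitz-type constants $c_1,c_2$ and the usual convexity and weak semicontinuity conditions. For arbitrary stepsizes in a compact subinterval of $(0,1/(4c_1+2c_2))$, the iterates converge weakly to a solution, and their projections onto the solution set converge strongly to the same point. Both conclusions come from one estimate. The proof needs no subdifferential calculus, Opial lemma, summability lemma or Cauchy sequence argument. The original proof also uses a positive lower bound on the stepsizes. We show that the original stepsize formula does not supply this bound, and that convergence to a solution can fail if the formula is used literally.

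## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $E$, and let $f:E\times E\to\mathbb R$ vanish on the diagonal of $K\times K$. The associated equilibrium problem reads

$$\text{find } x^*\in K \text{ with } f(x^*,u)\ge 0 \text{ for all } u\in K. \tag{EP}$$

We write $S$ for its solution set. The formulation covers minimization, saddle point, Nash equilibrium and variational inequality problems; see Muu and Oettli [9] and Blum and Oettli [3].

The extragradient method of Tran et al. [13] solves (EP) by two proximal steps per iteration, one for $f(x_n,\cdot)$ and one for $f(y_n,\cdot)$. Extending Popov's saddle point method [12], Lyashko and Semenov [7] used $f(y_n,\cdot)$ in both steps:

$$
\begin{cases}
x_{n+1}=\operatorname*{argmin}\limits_{v\in K}\big\{\lambda_n f(y_n,v)+\tfrac12\|x_n-v\|^2\big\},\\[4pt]
y_{n+1}=\operatorname*{argmin}\limits_{v\in K}\big\{\lambda_{n+1} f(y_n,v)+\tfrac12\|x_{n+1}-v\|^2\big\}.
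\end{cases}\tag{1.1}
$$

Their stepsize is a constant in $(0,1/(4c_1+2c_2))$, where $c_1,c_2$ are the Lipschitz-type constants of $f$. Wairojjana et al. [14] fixed $\varrho\in(0,1)$ and $0<\mu<\sigma<\min\{1,1/(4c_1+2c_2)\}$, and proposed the variable stepsize

$$\lambda_{n+1}=\min\Big\{\sigma,\ \frac{\mu f(y_n,x_{n+1})}{D_n}\Big\},\tag{1.2}$$

where

$$D_n=1+f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-c_1\|y_{n-1}-y_n\|^2-c_2\|x_{n+1}-y_n\|^2 .$$

Their main result [14, Theorem 3.4] states that, if Assumption 1 below holds and $S\neq\emptyset$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to a point $x^*\in S$ and $P_S(x_n)\to x^*$. (The printed "for each $x^*$" has to be read as "for some $x^*$".)

This statement needs a correction. Its proof asserts and uses the bounds $\varrho\mu<\lambda_n<\sigma$ for $n\ge2$. The lower bound does not follow from (1.2), and **with (1.2) taken literally the theorem is false** (Example 5.1). We therefore take the bounds themselves as the stepsize condition:

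$$0<\alpha\le\lambda_n\le\sigma<\frac1{4c_1+2c_2}\qquad(n\ge2).\tag{1.3}$$

Under (1.3) we prove all the conclusions of [14, Theorem 3.4], with no additional hypothesis on $f$ and for any rule of selecting the stepsizes. Taking $\alpha=\varrho\mu$ covers every stepsize sequence admitted by the proof in [14]. The constant stepsizes of [7] are covered too.

The shortest earlier route to these conclusions that we know has five stages, all of which occur in [14]:

1. Estimate the distance from $x_{n+1}$ to a solution.
2. Return to the optimality conditions of the subproblems to show that weak cluster points are solutions.
3. Obtain weak convergence from Opial's lemma [10].
4. Prove that $\{P_S(x_n)\}$ is a Cauchy sequence, directly or through the theory of quasi-Fejér sequences [5].
5. Identify the two limits.

Our proof uses one energy inequality for stages 1 and 2, by allowing its test point to range over $K$. It replaces stages 3–5 by one estimate, (3.6), which shows that $P_S(x_n)$ converges to *every* weak cluster point of $\{x_n\}$. There can then be only one cluster point. Thus the projection statement, which is an additional task in [14], becomes the reason for weak convergence. No convergence theorem is quoted.

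The ingredients have well-known sources. The energy estimate goes back to Popov [12] and, for bifunctions, to [7]. For finite-dimensional saddle point problems, Orabona [11, Lemma 4 and Corollary 1] records both a monotone energy and the inequality with a free test point. Estimate (3.6) adapts the asymptotic center idea of Edelstein [6]. For Fejér monotone sequences, convergence of the projections to the asymptotic center is known; see [2, Proposition 11.18] and [1, Fact 3.3]. Our contribution is the shorter argument built from these ideas, together with the stepsize correction.

Section 2 fixes the notation and hypotheses, and Section 3 contains the convergence proof. Section 4 treats variational inequalities. Section 5, which the proof does not use, examines formula (1.2).

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. A weak cluster point is the weak limit of a subsequence. For a nonempty closed convex set $C$, the point of $C$ nearest to $x$ is $P_C(x)$. We use two basic facts about Hilbert spaces. Closed convex sets are weakly closed. A bounded sequence has a weak cluster point, and it converges weakly if it has only one.

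**Definition 2.1.** The bifunction $f$ is

(i) *pseudomonotone* on $K$ if, for $x,y\in K$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *of Lipschitz type* on $K$, with constants $c_1,c_2>0$, if
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in K).$$

The following three-point inequality is standard; compare [4].

**Lemma 2.2.** *Let $g:K\to\mathbb R$ be convex, let $x\in E$, and let $z$ minimize $h(v)=g(v)+\|x-v\|^2$ over $K$. Then*
$$h(z)+\|z-u\|^2\le h(u)\qquad(u\in K).$$

*Proof.* For $0<t<1$, convexity of $g$ and expansion of the square give
$$h(z)\le h\big((1-t)z+tu\big)\le(1-t)h(z)+t\,h(u)-t(1-t)\|z-u\|^2 .$$
Subtract $(1-t)h(z)$, divide by $t$, and let $t\to0$. ∎

The hypotheses are those of [14], except that (f2) is needed only on $K$.

**Assumption 1.**

- **(f1)** $f$ is pseudomonotone on $K$, and $f(x,x)=0$ for $x\in K$.
- **(f2)** $f$ is of Lipschitz type on $K$ with constants $c_1,c_2$.
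- **(f3)** If $v_k\in K$ and $v_k\rightharpoonup w$, then $\limsup_k f(v_k,u)\le f(w,u)$ for every $u\in K$.
- **(f4)** For every $x\in K$, the function $f(x,\cdot)$ is convex and subdifferentiable on $K$.

## 3. The algorithm and its convergence analysis

> **Algorithm 1** (Popov's method with variable stepsizes)
>
> **Initialization.** Take $x_0,y_0\in E$ and $\lambda_0>0$. For $n=0,1,\dots$ repeat the following steps.
>
> **Step 1.** Compute $x_{n+1}$ by the first line of (1.1), and select $\lambda_{n+1}$ by any rule.
>
> **Step 2.** Compute $y_{n+1}$ by the second line of (1.1).

Subdifferentiability in (f4) serves only to make $f(x,\cdot)$ lower semicontinuous. Consequently a subproblem with $y_n\in K$ and a positive stepsize has a unique solution. As in [14], we speak of generated sequences on the understanding that the initial subproblems are solvable as well. Note that $x_n,y_n\in K$ for $n\ge1$.

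The first lemma is Minty's classical argument [8]. It shows that the projection $P_S$ in the theorem is well defined when $S\ne\emptyset$.

**Lemma 3.1.** *Under Assumption 1, the set $S$ is closed and convex, and it equals*
$$M=\{p\in K: f(y,p)\le0\text{ for all }y\in K\}.$$

*Proof.* The set $S$ is closed by (f3), $M$ is convex by (f4), and $S\subset M$ by (f1). Let $p\in M$, $u\in K$ and $u_t=(1-t)p+tu$ with $0<t<1$. Then
$$0=f(u_t,u_t)\le(1-t)f(u_t,p)+tf(u_t,u)\le tf(u_t,u).$$
Dividing by $t$ and letting $t\to0$, we obtain $f(p,u)\ge0$ from (f3). Hence $p\in S$. ∎

For $n\ge2$ and $u\in K$, put
$$a_n=\|x_n-y_n\|^2,\qquad b_n=\|x_n-y_{n-1}\|^2,\qquad V_n(u)=\|x_n-u\|^2+4\sigma c_1b_n .$$
Let $\delta=1-\sigma(4c_1+2c_2)$, which is positive under (1.3).

**Lemma 3.2.** *Under Assumption 1 and (1.3), for all $n\ge2$ and $u\in K$,*
$$V_{n+1}(u)+\delta(a_n+b_{n+1})\le V_n(u)+2\lambda_nf(y_n,u).\tag{3.1}$$

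*Proof.* The subproblems defining $x_{n+1}$ and $y_n$ have the same center $x_n$ and the same stepsize $\lambda_n$. Apply Lemma 2.2 to them, with test points $u$ and $x_{n+1}$ respectively:
$$2\lambda_nf(y_n,x_{n+1})+\|x_n-x_{n+1}\|^2+\|x_{n+1}-u\|^2\le2\lambda_nf(y_n,u)+\|x_n-u\|^2,\tag{3.2}$$
$$2\lambda_nf(y_{n-1},y_n)+a_n+b_{n+1}\le2\lambda_nf(y_{n-1},x_{n+1})+\|x_n-x_{n+1}\|^2.\tag{3.3}$$
Since $\|y_{n-1}-y_n\|^2\le2(a_n+b_n)$ and $0<\lambda_n\le\sigma$, condition (f2) gives
$$2\lambda_n\big[f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-f(y_n,x_{n+1})\big]\le4\sigma c_1(a_n+b_n)+2\sigma c_2b_{n+1}.\tag{3.4}$$
The sum of (3.2), (3.3) and (3.4) is
$$\|x_{n+1}-u\|^2+(1-4\sigma c_1)a_n+(1-2\sigma c_2)b_{n+1}\le V_n(u)+2\lambda_nf(y_n,u).$$
This implies (3.1), because $1-4\sigma c_1\ge\delta$ and $1-2\sigma c_2=4\sigma c_1+\delta$. ∎

**Theorem 3.3.** *Suppose that Assumption 1 holds and $S\ne\emptyset$. Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 1 with stepsizes satisfying (1.3). Then there is $x^*\in S$ such that*
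$$x_n\rightharpoonup x^*,\qquad y_n\rightharpoonup x^*,\qquad P_S(x_n)\to x^*.$$

*Proof.* For $p\in S$, pseudomonotonicity gives $f(y_n,p)\le0$. By (3.1), the nonnegative sequence $\{V_n(p)\}_{n\ge2}$ is nonincreasing, hence convergent, and $a_n+b_{n+1}\to0$. Therefore $\{x_n\}$ is bounded, $x_n-y_n\to0$ and $x_{n+1}-x_n\to0$.

It follows that, for every $u\in K$,
$$V_{n+1}(u)-V_n(u)=\langle x_{n+1}-x_n,\,x_{n+1}+x_n-2u\rangle+4\sigma c_1(b_{n+1}-b_n)\to0 .$$
As $\lambda_n\ge\alpha>0$, inequality (3.1) now yields
$$\liminf_{n\to\infty}f(y_n,u)\ge0\qquad(u\in K).\tag{3.5}$$
Let $w$ be any weak cluster point of $\{x_n\}$, say $x_{m_k}\rightharpoonup w$. Then $w\in K$ and $y_{m_k}\rightharpoonup w$, so $w\in S$ by (3.5) and (f3). In particular, $\ell=\lim_m V_m(w)$ exists.

Fix $n\ge2$ and put $z_n=P_S(x_n)$. For $m\ge n$,
$$V_n(w)\ \ge\ V_n(z_n)\ \ge\ V_m(z_n)\ =\ V_m(w)+2\langle x_m-w,\,w-z_n\rangle+\|w-z_n\|^2 .$$
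The first inequality holds because $z_n$ is the point of $S$ nearest to $x_n$. The second is the monotonicity proved above, for the fixed point $p=z_n$ of $S$. Along $m=m_k\to\infty$ the inner product tends to zero, and we obtain
$$\|P_S(x_n)-w\|^2\le V_n(w)-\ell .\tag{3.6}$$

The right side tends to zero, so $P_S(x_n)\to w$. A sequence has at most one limit, so the bounded sequence $\{x_n\}$ has exactly one weak cluster point $x^*$. Hence $x_n\rightharpoonup x^*\in S$ and $P_S(x_n)\to x^*$. Finally, $y_n\rightharpoonup x^*$ because $x_n-y_n\to0$. ∎

**Remark 3.4.** Since $P_S$ is nonexpansive, we also have $P_S(y_n)\to x^*$. The stopping test of [14] may be added to Algorithm 1. Indeed, if $x_{n+1}=x_n=y_n$ and $\lambda_n>0$, then Lemma 2.2 gives (3.2), which reduces to $f(y_n,u)\ge0$ for all $u\in K$.

## 4. Application to variational inequality problems

For an operator $G:E\to E$, let $VI(G,K)$ be the set of $x^*\in K$ such that $\langle G(x^*),u-x^*\rangle\ge0$ for all $u\in K$. This is the set $S$ for the bifunction $f(x,y)=\langle G(x),y-x\rangle$. Completing the square turns (1.1) into
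$$x_{n+1}=P_K\big(x_n-\lambda_nG(y_n)\big),\qquad y_{n+1}=P_K\big(x_{n+1}-\lambda_{n+1}G(y_n)\big).\tag{4.1}$$
We recover the two applications in [14], with the same correction to the stepsizes.

**Assumption 2.** The operator $G$ is $L$-Lipschitz on $K$ with $L>0$, the set $S=VI(G,K)$ is nonempty, and $0<\alpha\le\lambda_n\le\sigma<1/(3L)$ for $n\ge2$.

**Corollary 4.1.** *Let Assumption 2 hold, and let $f(x,y)=\langle G(x),y-x\rangle$ be pseudomonotone on $K$ and satisfy (f3). Then both sequences in (4.1) converge weakly to a common point $x^*\in S$, and $P_S(x_n)\to x^*$.*

*Proof.* Conditions (f1) and (f4) are immediate. For $x,y,z\in K$,
$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2 .$$
Thus (f2) holds with $c_1=c_2=L/2$, and Theorem 3.3 applies. ∎

**Corollary 4.2.** *Let Assumption 2 hold, and let $G$ be monotone on $K$, that is, $\langle G(x)-G(y),x-y\rangle\ge0$ for $x,y\in K$. Then the conclusions of Corollary 4.1 hold without assuming (f3).*

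*Proof.* Monotonicity gives (f1), and (f2) and (f4) hold as before. Lemma 3.1 uses (f3) only along strongly convergent sequences, where continuity of $G$ suffices. The only other use of (f3) is to deduce $w\in S$ from (3.5). Here monotonicity and (3.5) give, for $u\in K$,
$$\langle G(u),u-w\rangle=\lim_k\langle G(u),u-y_{m_k}\rangle\ge\liminf_k f(y_{m_k},u)\ge0 .$$
Hence $w\in M=S$. ∎

## 5. A computational example

The following example is computed by hand. It shows that formula (1.2) can fail even when every stepsize it produces is defined and positive.

**Example 5.1.** Let $E=K=\mathbb R$ and $f(x,y)=x(y-x)$. Assumption 1 holds with $c_1=c_2=\frac12$, and $S=\{0\}$. Run (1.1) and (1.2) with
$$\sigma=\tfrac3{10},\qquad\mu=\lambda_0=\tfrac14,\qquad y_{-1}=y_0=4,\qquad x_0=5.01 .$$
These data are admissible in [14] for every $\varrho\in(0,1)$. The iteration is $x_{n+1}=x_n-\lambda_ny_n$ and $y_{n+1}=x_{n+1}-\lambda_{n+1}y_n$. In terms of $d_n=x_{n+1}-y_n$ and $e_n=y_{n-1}-y_n$, we have
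$$D_n=1+(y_n+e_n)d_n-\tfrac12e_n^2-\tfrac12d_n^2,\qquad\lambda_{n+1}=\min\Big\{\frac3{10},\frac{y_nd_n}{4D_n}\Big\},$$
$$e_{n+1}=\lambda_{n+1}y_n-d_n,\qquad d_{n+1}=\lambda_{n+1}e_{n+1}.$$
We claim that, for all $n\ge0$,
$$0<d_n\le\tfrac1{100},\qquad0\le e_n\le\tfrac12,\qquad3+14d_n\le y_n\le4.\tag{5.1}$$
This holds for $n=0$, where $d_0=\frac1{100}$ and $e_0=0$. If it holds for $n$, then $\frac12\le D_n\le2$, and we obtain in turn
$$\tfrac38d_n\le\lambda_{n+1}\le2d_n,\qquad\tfrac18d_n\le e_{n+1}\le7d_n,\qquad0<d_{n+1}\le14d_n^2\le\tfrac12d_n .$$
Moreover,
$$4\ge y_{n+1}=y_n-e_{n+1}\ge3+7d_n\ge3+14d_{n+1}.$$
This proves (5.1) by induction.

Thus all stepsizes are positive and $x_{n+1}>y_n>3$ for every $n\ge0$. The stopping test is never met, and neither sequence converges to the unique solution $0$.

**Remark 5.2.** Under Assumption 1 with $S\neq\emptyset$, no infinite run of (1.1) and (1.2) satisfies (1.3). Suppose that one did. The first paragraph of the proof of Theorem 3.3 shows that $a_n$, $b_n$ and $\|x_{n+1}-x_n\|$ tend to zero. Inequality (3.2) with $u=y_n$ and inequality (3.3) give
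$$f(y_n,x_{n+1})\le\frac{a_n}{2\alpha},\qquad f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)\ge-\frac{\|x_{n+1}-x_n\|^2}{2\alpha}.$$
So for large $n$ we have $D_n\ge\frac12$, and the quotient in (1.2) is at most $\mu a_n/\alpha$. This bound tends to zero, which contradicts (1.3).

The formula must therefore be changed in order to obtain the bounds used in [14]. One possibility is to take the maximum of $\varrho\mu$ and the value (1.2), and to take $\varrho\mu$ when $D_n=0$. Theorem 3.3 applies to this rule, although the same estimate shows that its stepsizes eventually equal $\varrho\mu$. The theorem applies equally to any selection from $(\varrho\mu,\sigma)$, such as the one envisaged in [14, Corollary 2.7].

## 6. Conclusion

For a solvable equilibrium problem satisfying Assumption 1, Popov's method converges weakly to a solution for every stepsize sequence obeying (1.3), and the projected iterates converge strongly to the same point. Inequality (3.1) places the weak cluster points in the solution set, and estimate (3.6) then gives both kinds of convergence at once. This proves the conclusions of [14, Theorem 3.4] under the stepsize bounds used in its proof. With the unmodified formula (1.2), they can fail.
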